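\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools,enumerate,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\DD{\mathcal{D}}
\def\QQ{\mathcal{Q}}
\def\KK{\mathcal{K}}
\def\CC{\mathcal{C}}
\def\Sol{\mathcal{S}}
\def\e{\varepsilon}
\def\tran{\mathsf{T}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
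\newtheorem{remark}[theorem]{Remark}

\title{Covariance Regained:\\ Gaussian Cells and Private Synthetic Data beyond Microaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate can private synthetic data be if they must be computed in polynomial time? For high-dimensional data, the best known error in the moments is of order $1/\sqrt{\log n}$. It is attained by microaggregation, for which it is optimal. We show that this is not the limit of efficient privacy. For data in the Euclidean ball, a polynomial-time differentially private algorithm preserves the moments of every fixed order with error $O(1/\log n)$.

The reason is a fact about conditioning: every bounded random vector splits into a dimension-free number of cells on which, after a little smoothing, it concentrates like a Gaussian vector. We also give a dual result, which lowers the time needed to maximize a polynomial over the ball, within $\alpha$ times its Frobenius norm, from $\exp(\tilde O(1/\alpha^2))$ to $\exp(\tilde O(1/\alpha))$.

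Finally, we prove lower bounds assuming exponentially hard local one-way functions. If the output must be Boolean, the rate $1/\sqrt{\log n}$ is optimal up to a constant, which answers a question of Boedihardjo, Strohmer and Vershynin. For real-valued output no rate beyond $(\log n)^{-3/2}$ is possible.
\end{abstract}

\section{Introduction}

An average hides the individual, but it also hides the variety of the crowd. When a group of records is replaced by its centroid, the covariance inside the group disappears. One can try to put this covariance back by scattering artificial records around the centroid. But a group is not determined by two moments, and the artificial records may get everything else wrong. This paper shows that the groups can always be chosen so that the repair works.

\subsection{State of the art}

The {\em true data} $x_1,\ldots,x_n$ are points in the unit Euclidean ball $B_2^p$. We want {\em synthetic data} $y_1,\ldots,y_m$ that are differentially private, are computed in polynomial time, and have small errors
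$$
\mathcal E_d=\Big\|\frac1n\sum_{i=1}^n x_i^{\otimes d}-\frac1m\sum_{i=1}^m y_i^{\otimes d}\Big\|_2 .
$$
For Boolean data rescaled by $1/\sqrt p$, the number $2^{d/2}\mathcal E_d$ bounds the root mean square error of the $d$-dimensional marginals if $p\ge 2d$ \cite[Lemma 2.1]{BSV}.

{\bf Hardness.} If one-way functions exist, efficient and private Boolean synthetic data cannot preserve all two-dimensional marginals. This is a theorem of Ullman and Vadhan \cite{UV}.

{\bf Microaggregation.} Boedihardjo, Strohmer and Vershynin \cite{BSV} discovered that the averaged errors $\mathcal E_d$ escape this obstruction. They proved that a random vector in $B_2^p$ can be conditioned on $k$ cells with a {\em covariance loss} of only $O(\sqrt{\log\log k/\log k})$ in the Frobenius norm. Releasing noisy centroids then gives $\mathcal E_d\lesssim 4^d\sqrt{\log\log n/\log n}$. Jain, Sah and Sawhney \cite{JSS} removed the iterated logarithm; see also \cite{BSV2}. Centroids can do no better, since a covariance loss of order $1/\sqrt{\log k}$ is unavoidable \cite[Proposition 3.14]{BSV}.

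This leaves the question, raised for Boolean data in \cite[Remark 5.16]{BSV}, of the best rate among {\em all} efficient private algorithms.

\subsection{Our contributions}

The answer depends on where the synthetic records may lie. In the ball, the known rate can be squared.

\begin{theorem}[Private synthetic data]\label{thm:main}
Let $\e\in(0,1]$ and $n\ge 2p/\e$. There is an $\e$-differentially private algorithm that transforms $x_1,\ldots,x_n\in B_2^p$ into $y_1,\ldots,y_m\in B_2^p$ so that for all $d\ge1$,
$$
\big(\E\mathcal E_d^2\big)^{1/2}\le\frac{Cd^4}{\log(\e n/p)}+\frac1{\sqrt m}.
$$
The algorithm does not depend on $d$, and its running time is polynomial in $n$, $p$ and $m$.
\end{theorem}

For fixed $d$, accuracy $\alpha$ now costs $(p/\e)e^{O(1/\alpha)}$ records, where microaggregation needs $e^{\Omega(1/\alpha^2)}$. For $d\le2$ and unconstrained output one could simply fit a Gaussian distribution. The difficulty begins with the third moments.

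\subsection{Gaussian cells}

The covariance loss theorem says that, after conditioning, {\em linear} functions of a random vector fluctuate little. Our starting point is that conditioning can achieve much more.

\begin{theorem}[Gaussian cells]\label{thm:cells}
Let $X$ be a random vector in $B_2^p$ on a finite probability space, and let $\sigma>0$. Put $Z=X+\sigma g$, where $g\sim N(0,I)$ is independent of $X$. There are disjoint events, each of probability at least $e^{-C/\sigma^2}$ and together of probability at least $1-e^{-1/\sigma^2}$, such that conditionally on any one of them:
\begin{enumerate}[(i)]
\item $\Var F(Z)\le C\sigma^2\E\norm{\nabla F(Z)}_2^2$ for every smooth function $F$;
\item $\P\{|F(Z)-\E F(Z)|>u\sigma\}\le2e^{-cu^2}$ for every $1$-Lipschitz function $F$ and all $u>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
For linear $F$, part (i) says that the covariance matrix $\Sigma$ of every cell satisfies $\Sigma\preceq C\sigma^2I$, hence $\norm\Sigma_2\lesssim\sigma$. This recovers the optimal covariance loss theorem of \cite{JSS}. So the number of cells, $e^{C/\sigma^2}$, is optimal up to the value of $C$.
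\end{remark}

Applied to {\em quadratic} $F$, part (i) shows that the third and fourth central moment tensors of a cell have norm $O(\sigma^2)$. The covariance is therefore the only loss of order $\sigma$. Once it is restored, what remains is of order $\sigma^2\asymp1/\log k$, where $k=e^{C/\sigma^2}$. To obtain Theorem~\ref{thm:main}, we give an efficient and private construction of cells that are good for quadratic functions, and we restore the covariance without leaving the ball. The same construction gives anonymous synthetic data (Theorem~\ref{thm:anon}).

\subsection{Trading records for time}

Matching moments is dual to maximizing polynomials, and the same gain appears on the dual side. For $f(x)=\sum_{j=1}^d\ip{T_j}{x^{\otimes j}}$ with symmetric tensors $T_j$, write $\norm f_2^2=\sum_j\norm{T_j}_2^2$.

\begin{theorem}[Polynomial optimization]\label{thm:opt}
Fix $d$. Given $f$ and $\alpha\in(0,1/2)$, a randomized algorithm finds, with probability at least $2/3$, a point $x\in B_2^p$ such that $f(x)\ge\max_{B_2^p}f-\alpha\norm f_2$. Its running time is
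$$
p^{O(d)}+\exp\big(C_d\,\alpha^{-1}\log^2(1/\alpha)\big).
$$
\end{theorem}

This includes the spectral norm of a symmetric tensor. The earlier algorithms that we know of have at least $1/\alpha^2$ in the exponent \cite{FKKV,SW}. As a consequence, the exponential cost in Theorem~\ref{thm:main} can be paid in time instead of records (Corollary~\ref{cor:time}).

\subsection{How far can one go?}

Our lower bounds use the following assumption. Candidates for it were proposed by Goldreich \cite{Gol}, and its consequences for approximation were studied by Applebaum \cite{App}.

\begin{hypothesis}[Local one-way functions]\label{hyp}
There are constants $r$ and $c_0\in(0,1)$ such that for every large $N$ some $f:\{0,1\}^N\to\{0,1\}^N$ has two properties. Each output bit depends on at most $r$ input bits. No circuit of size $2^{c_0N}$ finds a preimage of $f(w)$, for uniform $w$, with probability more than $2^{-c_0N}$.
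\end{hypothesis}

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume Hypothesis~\ref{hyp} and fix $d\ge2$. Consider a $1$-differentially private algorithm implemented by a randomized Boolean circuit of size $T\ge\max(np,C)$, where $p\ge C\log T$.
\begin{enumerate}[(a)]
\item If it maps data in $\{0,1\}^p$ to data in $\{0,1\}^p$, then on some input its expected squared error, averaged over the $\binom pd$ marginals of dimension $d$, is at least $c/\log T$.
\item If it maps data in $B_2^p$ to data in $\R^p$, then $(\E\mathcal E_4^2)^{1/2}\ge c(\log T)^{-3/2}$ on some input.
\end{enumerate}
Here $C,c>0$ depend only on $d$ and on the hypothesis.
\end{theorem}

Part (a) matches the upper bound from \cite{BSV,JSS}. Under the hypothesis, the answer to \cite[Remark 5.16]{BSV} is thus a mean squared error of order exactly $1/\log n$. On the same Boolean inputs, real-valued synthetic data achieve $O(1/\log^2n)$ by Theorem~\ref{thm:main}.

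For real-valued output our bounds do not meet. The optimal error $\mathcal E_4$ lies between the orders $(\log n)^{-3/2}$ and $(\log n)^{-1}$, and we leave the exponent open.

\subsection{Related work}

Sampling records that match the mean and covariance of each group is an established heuristic, known as condensation \cite{AY}. Log-determinants are a classical clustering criterion \cite{SS}. We know of no worst-case guarantee for the higher moments of such methods. Other recent work on synthetic data gives minimax rates for smooth queries, with exponents that depend on the dimension \cite{DHZ}, and fixed-parameter algorithms \cite{GGK}.

The pinning lemma \cite{RT} and stochastic localization \cite{Eld} decompose a measure into pieces with small covariance. The closest precedent for Theorem~\ref{thm:cells} is Austin's decomposition of measures on Hamming spaces into concentrated pieces \cite{Aus}. We borrow from it the principle that a failure of concentration pays for a split. Without conditioning, $Z$ satisfies a Poincar\'e inequality whose constant is exponential in $1/\sigma^2$ \cite{BGMZ}. Cutting along a polynomial of large variance is the filtering step of robust statistics \cite{DKS}.

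The lower bounds follow the plan of \cite{DNRRV,UV}: an accurate private algorithm has to forge a valid record. Those papers use signatures, and \cite{UV} uses probabilistically checkable proofs, whose superlinear length would spoil the rate. We use instead sparse hashing as in \cite{App}, distance amplification as in \cite{ABNNR}, and the table lookup argument of Nisan and Wigderson \cite{NW}.

\subsection{Outline of the paper}

Section~\ref{s:prelim} fixes notation. Section~\ref{s:cells} contains the probabilistic results. Sections~\ref{s:anon} and~\ref{s:privacy} turn them into anonymous and private synthetic data. Section~\ref{s:time} treats polynomial optimization, and Section~\ref{s:lower} proves the lower bounds.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic notation}

Unless we say otherwise, $C$, $c$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute. For an event $S$, the symbols $\P_S,\E_S,\Var_S$ refer to conditioning on $S$, and $\mu_S,\Sigma_S$ are the conditional mean and covariance matrix of $X$. A dataset is identified with the random vector $X(i)=x_i$ on the uniform space $[n]$. In upper bounds we work with real arithmetic, and treat sampling, eigendecompositions and convex programs as exact polynomial-time operations.

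\subsection{Tensors}

We write $\norm\cdot_2$ for the Euclidean norm of a vector, matrix or tensor, and $\norm\cdot$ for the operator norm. The orthogonal projection onto symmetric tensors is $\Sym$. For random vectors or tensors $U,V$,
\begin{equation}\label{eq:CS}
\norm{\E U\otimes V}_2^2\le\E\norm U_2^2\cdot\sup_{\norm a_2=1}\E\ip Va^2 .
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to each coordinate of $U$ and sum.

Replacing a random vector in $B_2^p$ by $m$ independent samples changes any moment tensor by at most $1/\sqrt m$ in root mean square \cite[Lemma 4.3]{BSV}. So it suffices to construct a synthetic {\em distribution}.

\subsection{Differential privacy}

An algorithm is $\e$-differentially private if replacing one record changes the probability of any set of outputs by a factor of at most $e^\e$. We use three standard facts \cite{DR}. If replacing one record changes a vector by at most $\Delta$ in the $\ell^1$ norm, then adding independent Laplace noise of scale $\Delta/\e$ to its entries is $\e$-private. Privacy parameters add under adaptive composition. Post-processing preserves privacy.

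\section{Gaussian cells}\label{s:cells}

Throughout this section, $X$ is a random vector in $B_2^p$ on a finite probability space.

\subsection{Stable events}

Fix $t>0$. A {\em potential} assigns a number $h(S)\in[0,t]$ to each event of positive probability. It comes with a {\em divergence} $\DD(S'|S)\ge0$ such that, whenever $S$ is split into parts $S_1,S_2$ of proportions $q_1,q_2>0$,
\begin{equation}\label{eq:chain}
h(S)-q_1h(S_1)-q_2h(S_2)=q_1\DD(S_1|S)+q_2\DD(S_2|S).
\end{equation}
Let $\eta\le1/32$ be a small absolute constant. The {\em score} of an event is
$$
J(S)=\eta\log\P(S)-h(S),
$$
with $J=-\infty$ for null events.

\begin{lemma}[Stability]\label{lem:stable}
\begin{enumerate}[(a)]
\item If $J(S)\ge J(S_0)$, then $\P(S)\ge e^{-t/\eta}\P(S_0)$.
\item If both parts of a split have score at most $J(S)+\delta$, then
$\DD(S_1|S)\le\eta\log(e/q_1)+\delta/q_1$.
\end{enumerate}
\end{lemma}

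\begin{proof}
Part (a) follows from $0\le h\le t$. In (b) we have $h(S)-h(S_j)\le\eta\log(1/q_j)+\delta$. Substitute this into \eqref{eq:chain} and use $q_2\log(1/q_2)\le q_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cells}}

{\em Step 1: the cells.}
Let $t=\sigma^{-2}$, and let $h(S)$ be the mutual information of $X$ and $Z$ under $\P_S$. It is at most the average Kullback--Leibler divergence of $N(X,\sigma^2I)$ from $N(0,\sigma^2I)$, which is at most $t/2$. Let $\DD(S'|S)$ be the Kullback--Leibler divergence of the law of $Z$ given $S'$ from its law given $S$. Then \eqref{eq:chain} is the chain rule for mutual information.

Let $\Omega_0$ be the part of the sample space not yet covered. While $\P(\Omega_0)>e^{-t}$, remove from it a subset $S$ of maximal score. By Lemma~\ref{lem:stable}, $\P(S)\ge e^{-(1+1/\eta)t}$ and
\begin{equation}\label{eq:sdpi}
\DD(S'|S)\le\eta\log\frac e{\P_S(S')}\qquad\text{for all non-null }S'\subset S.
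\end{equation}
From now on we condition on such a cell $S$.

Write $F(Z)=f(X)+\xi$, where $f(X)=\E[F(Z)\mid X]$. The Gaussian Poincar\'e inequality gives
$$
a^2\coloneqq\E\xi^2\le\sigma^2\E\norm{\nabla F(Z)}_2^2 .
$$
We may assume that $0<a<\infty$ and that $0$ is a median of $f(X)$. Put $q(s)=\P\{f(X)>s\}$.

\smallskip
{\em Step 2: a first tail bound.}
We claim that $q(s_0)\le2^{-10}$ for $s_0=256a$. Otherwise, let $S'=\{f(X)>s_0\}$ and $A=\{F(Z)>s_0/2\}$. Since $\P\{|\xi|>s_0/2\}\le2^{-14}$, we have $\P_{S'}(A)\ge15/16$ and $\P(A)\le9/16$. Pinsker's inequality gives $\DD(S'|S)\ge9/32$. But \eqref{eq:sdpi} gives $\DD(S'|S)\le8\eta\le8/32$.

\smallskip
{\em Step 3: the tail improves itself.}
We claim that for $s\ge0$ and $b>0$,
\begin{equation}\label{eq:square}
q(s+2b)\le128\big(\P\{|\xi|>b\}+q(s)^2\big).
\end{equation}
Denote $q'=q(s+2b)$ and $\pi=\P\{|\xi|>b\}$. We may assume $q'>2\pi$. Let $S'=\{f(X)>s+2b\}$ and $A=\{F(Z)>s+b\}$. Then $\P_{S'}(A)\ge1/2$, so data processing gives
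$$
\DD(S'|S)\ge\tfrac12\log\frac1{\P(A)}-\log2 .
$$
With \eqref{eq:sdpi}, this yields $\P(A)\ge\frac14(q'/e)^{2\eta}\ge\sqrt{q'}/8$. On the other hand $\P(A)\le q(s)+\pi$, and \eqref{eq:square} follows.

\smallskip
{\em Step 4: conclusion.}
For $s\ge s_0$, Steps 2 and 3 give $q(2s)\le128\,\P\{|\xi|>s/2\}+q(s)/8$. Hence
$$
\E f(X)_+^2=\int_0^\infty8s\,q(2s)\,ds\le4s_0^2+2048a^2+\tfrac12\E f(X)_+^2 .
$$
The same holds for $-f$. So $\Var F(Z)\le a^2+\E f(X)^2\lesssim a^2$, which proves (i).

If $F$ is $1$-Lipschitz, then $a\le\sigma$ and $\P\{|\xi|>b\}\le2e^{-b^2/2\sigma^2}$. For a large constant $C_1$, Step 2 and induction with \eqref{eq:square} give
$$
q(C_1\sigma2^{j/2})\le2^{-8-2^j},\qquad j=0,1,2,\ldots
$$
The same holds for $-f$. Thus $f(X)$ and $\xi$ both have subgaussian norm $O(\sigma)$, which proves (ii).\qed

\subsection{Regular cells}

The preceding proof searches over all events. For synthetic data we need its conclusion only for quadratic functions, and then one eigenvector is enough to find a good split.

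\begin{definition}[Regular event]
An event $S$ is {\em $t$-regular} if $\Sigma_S\preceq I/t$ and $R=X-\mu_S$ satisfies
$\Var_S\ip{AR}R\le4\norm A_2^2/t^2$ for all symmetric matrices $A$.
\end{definition}

From now on $t\ge t_0$, a large absolute constant, and $\delta=e^{-t}$. We use the potential
$$
h(S)=\log\det(I+t\Sigma_S),
$$
which lies in $[0,t]$ because $\tr\Sigma_S\le1$. With $K=\Sigma_S+I/t$, put
\begin{gather*}
b=K^{-1/2}(\mu_{S'}-\mu_S),\qquad\Delta=K^{-1/2}(\Sigma_{S'}-\Sigma_S)K^{-1/2},\\
\DD(S'|S)=\norm b_2^2+\tr\Delta-\log\det(I+\Delta)\ge0 .
\end{gather*}
We have $\log\det(I+\Delta)=h(S')-h(S)$. By the law of total covariance, $bb^\tran+\Delta$ averages to zero over the two parts of a split. So \eqref{eq:chain} holds.

Let $G_S\sim N(\mu_S,K)$. On the space of polynomials $f(x)=\ip vx+\ip{Ax}x$, with norm $\norm f_2^2=\norm v_2^2+\norm A_2^2$, consider the quadratic form
$$
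\QQ_S(f)=\Var_Sf(X)-\tfrac14\Var f(G_S).
$$
The {\em slices} of $S$ by $f$ are the events $S\cap\{f(X)>\tau\}$ and $S\cap\{f(X)\le\tau\}$ for $\tau\in\delta\Z\cap[-2,2]$.

\begin{proposition}[One polynomial suffices]\label{prop:regular}
Let $f$ maximize $\QQ_S$ over the unit sphere up to an additive error $2\delta$. If every slice of $S$ by $f$ has score at most $J(S)+5\delta$, then $S$ is $t$-regular.
\end{proposition}

\begin{proof}
{\em Step 1: the scale.}
Let $\omega^2=\Var f(G_S)$. For every $f$ of norm one,
\begin{equation}\label{eq:omega}
\omega^2\ge\frac{\norm{v+2A\mu_S}_2^2}t+\frac{2\norm A_2^2}{t^2}\ge\frac1{9t^2},
\end{equation}
because $1\le2\norm{v+2A\mu_S}_2^2+9\norm A_2^2$. Also $|f|<2$ on the ball. Denote $\bar f=\E_Sf(X)$.

\smallskip
{\em Step 2: divergence controls means.}
In terms of $U=K^{-1/2}(X-\mu_S)$, write $f(X)/\omega=\ip wU+\ip{BU}U+\text{const}$. Then $\norm w_2^2+2\norm B_2^2=1$, and for $S'\subset S$,
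$$
\frac{\E_{S'}f(X)-\bar f}\omega=\ip wb+\ip{Bb}b+\ip B\Delta .
$$
Note that $\lambda-\log(1+\lambda)\ge\min(\lambda^2,|\lambda|)/4$ for $\lambda>-1$. Let $\DD=\DD(S'|S)$. The eigenvalues of $\Delta$ in $(-1,1]$ therefore have $\ell^2$ norm at most $2\sqrt\DD$, and the others have sum at most $4(\DD-\norm b_2^2)$. It follows that
\begin{equation}\label{eq:means}
|\E_{S'}f(X)-\bar f|\le\omega\,(2\sqrt\DD+4\DD).
\end{equation}

{\em Step 3: tails.}
Let $s\ge1/8$. Choose $\tau\in\delta\Z$ between $\bar f+s\omega$ and $\bar f+s\omega+\delta$, and let $q$ be the proportion of $S$ on which $f(X)>\tau$. Suppose $q\ge5\delta/\eta$. Then this set is a slice, and Lemma~\ref{lem:stable}(b) gives $\DD\le\eta\log(e^2/q)$. On the other hand, \eqref{eq:means} gives $\DD\ge s/128$. Treating the lower tail in the same way, we obtain in all cases
$$
\P_S\{|f(X)-\bar f|>s\omega+\delta\}\le2e^{2-s/(128\eta)}+10\delta/\eta .
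$$
By Step 1, $\zeta=(|f(X)-\bar f|-\delta)_+/\omega$ is at most $12t$. Hence
$$
\E_S\zeta^2\le\frac1{64}+\int_{1/8}^\infty4s\,e^{2-s/(128\eta)}ds+\frac{1440t^2\delta}\eta\le\frac1{16},
$$
if we first choose $\eta$ small and then $t_0$ large. Thus $\Var_Sf(X)\le(\omega/4+\delta)^2\le\omega^2/4$, that is, $\QQ_S(f)\le0$.

\smallskip
{\em Step 4: conclusion.}
By the choice of $f$, we have $\QQ_S\le2\delta$ on the whole unit sphere. By \eqref{eq:omega}, every quadratic polynomial $f'$ then satisfies $\Var_Sf'(X)\le\frac12\Var f'(G_S)$. For linear $f'$ this reads $\Sigma_S\preceq K/2$, so $\Sigma_S\preceq I/t$ and $K\preceq2I/t$. For $f'=\ip{AR}R$ it bounds the variance by $\norm{K^{1/2}AK^{1/2}}_2^2\le4\norm A_2^2/t^2$.
\end{proof}

\subsection{Higher moments: second-order tensorization}

The tensorization principle of \cite{BSV} bounds the loss in all moments by the loss in covariance. Here is the next term of that expansion.

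\begin{lemma}[Tensorization]\label{lem:tensor}
Let $X\in B_2^p$ have mean $\mu$ and covariance $\Sigma$, and let $R=X-\mu$. For $d\ge2$,
$$
\Big\|\E X^{\otimes d}-\mu^{\otimes d}-\binom d2\Sym\big(\mu^{\otimes(d-2)}\otimes\Sigma\big)\Big\|_2
\le\binom d3\norm{\E R^{\otimes3}}_2+\binom d4\norm{\E R^{\otimes4}}_2 .
$$
\end{lemma}

\begin{proof}
The $j$th derivative of $\phi(s)=\E(\mu+sR)^{\otimes d}$ is
$$
j!\binom dj\Sym\E\big[(\mu+sR)^{\otimes(d-j)}\otimes R^{\otimes j}\big].
$$
Expand $\phi(1)$ at $0$ to third order, with integral remainder. The linear term vanishes, and the cubic term has norm at most $\binom d3\norm{\E R^{\otimes3}}_2$. For the remainder, let $R'$ be an independent copy of $R$. Since $\mu+sR\in B_2^p$ for $s\in[0,1]$,
$$
\big\|\E(\mu+sR)^{\otimes(d-4)}\otimes R^{\otimes4}\big\|_2^2
=\E\ip{\mu+sR}{\mu+sR'}^{d-4}\ip R{R'}^4\le\E\ip R{R'}^4=\norm{\E R^{\otimes4}}_2^2 .\qedhere
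$$
\end{proof}

\subsection{Restoring the covariance}

Let $\KK$ be the convex set of pairs $(\mu,\Sigma)$ with $0\preceq\Sigma\preceq I/t$ and $\norm\mu_2^2+\tr\Sigma\le1$. It contains the mean and covariance of every $t$-regular event. Given a pair in $\KK$, let $Q$ be the orthogonal projection onto $\mu^\perp$, and diagonalize $Q\Sigma Q=\sum_i\lambda_iu_iu_i^\tran$. With independent random signs $\xi_i$, define
\begin{equation}\label{eq:surrogate}
Y(\mu,\Sigma)=\mu+\sum_i\xi_i\sqrt{\lambda_i}\,u_i .
\end{equation}

\begin{lemma}[Synthetic cell]\label{lem:surrogate}
The vector $Y=Y(\mu,\Sigma)$ lies in $B_2^p$. If $S$ is $t$-regular and $(\mu,\Sigma)\in\KK$ is within Euclidean distance $2\delta$ of $(\mu_S,\Sigma_S)$, then
$\norm{\E_SX^{\otimes d}-\E Y^{\otimes d}}_2\lesssim d^4/t$ for all $d\ge1$.
\end{lemma}

\begin{proof}
The summands in \eqref{eq:surrogate} are orthogonal, so $\norm Y_2^2=\norm\mu_2^2+\tr Q\Sigma Q\le1$. The case $d=1$ is clear. For $d\ge2$ we apply Lemma~\ref{lem:tensor} to both vectors.

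Let $R=X-\mu_S$ and $V=RR^\tran-\Sigma_S$. We have $\E_S\norm R_2^2\le1$ and $\E_S\norm R_2^4\le4$. By regularity and \eqref{eq:CS},
$$
\norm{\E_SR^{\otimes3}}_2=\norm{\E_SR\otimes V}_2\le\frac2t,\qquad
\norm{\E_SR^{\otimes4}}_2\le\norm{\Sigma_S}_2^2+\norm{\E_SR^{\otimes2}\otimes V}_2\le\frac5t .
$$
The vector $r=Y-\mu$ is symmetric, so $\E r^{\otimes3}=0$. Khintchine's inequality gives $\E\ip ra^4\le3/t^2$ for all $a\in B_2^p$. Taking $a$ to be an independent copy of $r$, we get $\norm{\E r^{\otimes4}}_2\le2/t$.

It remains to compare the main terms. The matrix $\Sigma-Q\Sigma Q=(I-Q)\Sigma+Q\Sigma(I-Q)$ is a sum of two matrices of rank at most one, so its Frobenius norm is at most $2\norm\Sigma\le2/t$. Hence the means and covariances of the two vectors differ by $O(1/t)$, and the main terms by $O(d^3/t)$.
\end{proof}

\section{Anonymity}\label{s:anon}

Algorithm~\ref{alg} finds regular cells by increasing the score greedily. With privacy in mind, we let it see the data only through estimates, marked by hats. Put $\rho=e^{-(1+1/\eta)t}$. The estimates for an event $S$ are {\em accurate} if
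\begin{itemize}
\item $|\hat\P(S)-\P(S)|\le\delta\rho/4$, and
\item when $\P(S)\ge\rho/4$, the errors in $J(S)$, $\mu_S$, $\Sigma_S$ and the matrix of $\QQ_S$ are at most $\delta$ in the Euclidean norm.
\end{itemize}

\begin{algorithm}[ht]
\caption{Synthetic data from regular cells}\label{alg}
Start with $\Omega_0$ equal to the whole sample space. While $\hat\P(\Omega_0)>2\delta$:
\begin{enumerate}
\item Set $S=\Omega_0$.
\item Let $f$ be a unit eigenvector for the largest eigenvalue of $\hat\QQ_S$.
\item If some slice $S'$ of $S$ by $f$ has $\hat\P(S')\ge\rho/2$ and $\hat J(S')\ge\hat J(S)+3\delta$, replace $S$ by $S'$ and return to step 2.
\item Declare $S$ a cell and remove it from $\Omega_0$. Project $(\hat\mu_S,\hat\Sigma_S)$ onto $\KK$.
\end{enumerate}
{\bf Output:} the random vector $Y$ obtained by choosing a cell $S$ with probability proportional to $\hat\P(S)$ and sampling \eqref{eq:surrogate} with its projected pair.
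\end{algorithm}

\begin{lemma}[Accuracy]\label{lem:alg}
With accurate estimates, Algorithm~\ref{alg} examines at most $e^{C_2t}$ events. Its cells are $t$-regular, each has probability at least $\rho$, and they miss probability at most $3\delta$. Moreover, $\norm{\E X^{\otimes d}-\E Y^{\otimes d}}_2\lesssim d^4/t$ for all $d$.
\end{lemma}

\begin{proof}
A round starts only if $\P(\Omega_0)>\delta$, in which case $J(\Omega_0)\ge\eta\log\rho$. Each move in step 3 raises the true score by at least $\delta$. Since $J(S)\le J(\Omega_0)+t$, a round has at most $t/\delta$ moves. Throughout the round $J(S)\ge\eta\log\rho$, so $\P(S)\ge\rho$. There are thus at most $1/\rho$ rounds, and each pass through step 3 examines $O(1/\delta)$ slices.

When step 4 is reached, slices of probability at least $\rho$ have score at most $J(S)+5\delta$. The other slices have score below $\eta\log\rho\le J(S)$. By Proposition~\ref{prop:regular}, $S$ is $t$-regular.

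At the end $\P(\Omega_0)\le3\delta$, so the mixing weights are within $O(\delta)$ of the true probabilities of the cells in the $\ell^1$ norm. Projection onto $\KK$ does not increase the distance to $(\mu_S,\Sigma_S)\in\KK$. Apply Lemma~\ref{lem:surrogate} to each cell and average.
\end{proof}

With exact values in place of estimates, and $\rho=1/k$, we obtain the following. (If $t<t_0$, one group and $Y=0$ will do.)

\begin{theorem}[Anonymous synthetic data]\label{thm:anon}
Let $2\le k\le n$ and $x_1,\ldots,x_n\in B_2^p$. A deterministic polynomial-time algorithm places all but a fraction $3k^{-c}$ of the records into groups of size at least $n/k$. From the sizes, means and covariances of these groups alone, one can efficiently sample $y_1,\ldots,y_m\in B_2^p$ with
$$
(\E\mathcal E_d^2)^{1/2}\le\frac{Cd^4}{\log k}+\frac1{\sqrt m}\qquad\text{for all }d\ge1.
$$
\end{theorem}

\section{Differential privacy}\label{s:privacy}

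\subsection{Differentially private projection}

To keep the number of records linear in $p$, we first reduce the dimension. We use a noisy randomized range finder, in the spirit of \cite{HR}.

\begin{lemma}[Private projection]\label{lem:proj}
Let $D$ be a positive integer with $\e n\ge pD^3$. An $(\e/2)$-private polynomial-time algorithm outputs an orthogonal projection $P$ of rank at most $D$ such that, for all $d$, replacing every $x_i$ by $Px_i$ causes an error $(\E\mathcal E_d^2)^{1/2}\lesssim dD^{-1/8}$.
\end{lemma}

\begin{proof}
Let $g_1,\ldots,g_D$ be independent standard Gaussian vectors, and let $[s]$ be the truncation of $s$ to $[-D,D]$. Release
$$
z_j=\frac1n\sum_i[\ip{x_i}{g_j}]\,x_i+\text{noise},\qquad j=1,\ldots,D,
$$
with Laplace noise of scale $4D^2\sqrt p/(\e n)$. This is $(\e/2)$-private, as $\norm{x_i}_1\le\sqrt p$. Let $P$ project onto the span of the $z_j$.

Put $M=\frac1n\sum_ix_ix_i^\tran$ and $e_j=z_j-Mg_j$. Since $|s-[s]|\le s^2/D$, we have $\E\norm{e_j}_2^2\lesssim D^{-2}$. A unit vector $v\in\ker P$ satisfies $|\ip v{Mg_j}|\le\norm{e_j}_2$, and so
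$$
\norm{Mv}_2^2\le\Big\|M^2-\frac1D\sum_j(Mg_j)(Mg_j)^\tran\Big\|_2+\frac1D\sum_j\norm{e_j}_2^2 .
$$
The first term has mean at most $(\E\norm{Mg_1}_2^4/D)^{1/2}\le\sqrt{3/D}$. Hence $\E\norm{M(I-P)}\lesssim D^{-1/4}$.

Finally, replace $X$ by $PX$ in one tensor factor at a time. Each of the $d$ differences is bounded by \eqref{eq:CS} with $V=(I-P)X$. This gives $\mathcal E_d^2\le d^2\norm{M(I-P)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $L=\e n/p$ and $t=c\log L$, with a small absolute constant $c$. If $t<t_0$, output zeros. Otherwise apply Lemma~\ref{lem:proj} with $D=\lceil e^t\rceil$, and run Algorithm~\ref{alg} on the records $Px_i$, regarded as points in at most $D$ dimensions.

Whenever the algorithm examines an event $S$, release the tensor
$$
\frac1n\sum_{i\in S}(1,Px_i)^{\otimes4}
$$
with Laplace noise of scale $4e^{C_2t}(D+1)^4/(\e n)$. Compute all estimates for $S$ from it, projecting $\hat\Sigma_S$ onto the positive semidefinite cone. If the algorithm asks for more than $e^{C_2t}$ events, or one of its steps is undefined, output zeros.

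{\em Privacy.} Every event is defined by quadratic inequalities whose coefficients come from earlier releases. Given those releases, whether $i\in S$ depends only on $x_i$. Each tensor therefore has sensitivity at most $2(D+1)^4/n$. By composition, this stage is $(\e/2)$-private, and the whole algorithm is $\e$-private.

{\em Accuracy.} There are $e^{O(t)}$ noise variables, each of scale at most $e^{O(t)}/L$. For small $c$, with probability at least $1-e^{-t}$ all of them are at most $L^{-1/2}$ in absolute value.

The entries of $\mu_S$, $\Sigma_S$ and $\QQ_S$ are polynomials of bounded degree in the entries of the tensor divided by $\P(S)$. The potential is a $t\sqrt D$-Lipschitz function of $\Sigma_S$. So for $\P(S)\ge\rho/4$ all estimates have error at most $e^{O(t)}L^{-1/2}$, and for small $c$ they are accurate. Lemmas~\ref{lem:alg} and~\ref{lem:proj} now bound the root mean square error of the synthetic distribution by
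$$
C\big(d^4/t+de^{-t/8}+e^{-t/2}\big)\lesssim d^4/t .
$$
Drawing $m$ samples adds $1/\sqrt m$. The running time is polynomial because $e^{O(t)}\le n$.\qed

\section{Trading records for time}\label{s:time}

In this section constants may depend on $d$. We cover the ball by regions on which a polynomial is nearly quadratic, and optimize over each region by semidefinite programming. The covering is the one behind the dual Sudakov inequality, and the rounding follows \cite{NRT}.

We use the matrix Khintchine inequality (see \cite{Tro}). For symmetric $k\times k$ matrices $A_i$, and independent signs or standard Gaussians $\xi_i$,
\begin{equation}\label{eq:NCK}
\E\Big\|\sum_i\xi_iA_i\Big\|^2\le C\log(2k)\Big\|\sum_iA_i^2\Big\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:opt}}

Assume $\norm f_2=1$, and let $f^*$ be the maximum. For an integer $t\ge2$, we will achieve error $O(\log t/t)$ in time $p^{O(d)}+e^{O(t\log t)}$. The theorem follows by taking $t\asymp\alpha^{-1}\log(1/\alpha)$.

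\smallskip
{\em Step 1: spectral projection.}
Write $T(y)$ for the contraction of a symmetric tensor with $y$ in one index. The quadratic form $y\mapsto\sum_j\norm{T_j(y)}_2^2$ has trace $1$, so its $i$th eigenvalue is at most $1/i$. Let $V$ be spanned by its first $t$ eigenvectors and $W$ by the next $t^2$, or by as many as there are. Projecting a point of the ball onto $V\oplus W$ changes $f$ by $O(1/t)$.

Rounding the coordinates in $V$ toward zero to multiples of $t^{-2}$, we find $v\in V$ and $y^*\in W$ with $v+y^*\in B_2^p$ and $f(v+y^*)\ge f^*-O(1/t)$. The algorithm tries all $e^{O(t\log t)}$ such grid points $v$. For $y\in W$, expand
$$
f(v+y)=q(y)+h(y),\qquad\deg q\le2,\qquad h(y)=\sum_{j=3}^d\ip{B_j}{y^{\otimes j}}.
$$
The $B_j$ are symmetric tensors on $W$, and $\norm{B_j(y)}_2\le\kappa\norm y_2$ with $\kappa=C/\sqrt t$.

\smallskip
{\em Step 2: a matrix norm that controls $h$.}
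Regard $B_j$ as a trilinear form on $W\times W\times W^{\otimes(j-2)}$. Define
$$
\ip{H_jw}w=\norm{B_j(\cdot,\cdot,w)}_2^2,\qquad\Lambda_j=(I+H_j/\kappa^2)^{-1/2},
$$
and let $M_j(y)$ be the matrix of the bilinear form $(u,w)\mapsto B_j(y,u,\Lambda_jw)$.

If $w$ is a tensor product of $j-2\ge1$ vectors of norm at most one, then $\ip{H_jw}w\le\kappa^2$, so $\norm{\Lambda_j^{-1}w}_2\le\sqrt2$. Hence $|B_j(y,u,w)|\le\sqrt2\norm{M_j(y)}$ whenever $\norm u_2\le1$. Next, for an orthonormal basis $(e_i)$ of $W$,
$$
\sum_iM_j(e_i)M_j(e_i)^\tran\preceq\kappa^2I,\qquad
\sum_iM_j(e_i)^\tran M_j(e_i)=\Lambda_jH_j\Lambda_j\preceq\kappa^2I .
$$
The first bound holds because $\norm{\Lambda_j}\le1$ and $\norm{B_j(u)}_2\le\kappa\norm u_2$.

Let $M(y)$ be the direct sum of the symmetric matrices $\left(\begin{smallmatrix}0&M_j(y)\\M_j(y)^\tran&0\end{smallmatrix}\right)$. It has size $t^{O(1)}$, and $\sum_iM(e_i)^2\preceq\kappa^2I$. By telescoping,
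\begin{equation}\label{eq:hM}
|h(y)-h(y')|\le C\norm{M(y-y')}\qquad\text{for }y,y'\in W\cap B_2^p .
\end{equation}

{\em Step 3: guessing the region.}
Sample $z\sim N(0,I_W/t)$. By \eqref{eq:NCK}, the symmetric set $K=\{y:\norm{M(y)}\le\beta\}$ contains $z$ with probability at least $1/2$, where $\beta=C\sqrt{\log t}/t$. By a change of variables and symmetry,
$$
\P\{z\in y^*+K\}=e^{-t\norm{y^*}_2^2/2}\,\E\big[\mathbf 1_K(z)\cosh(t\ip z{y^*})\big]\ge\tfrac12e^{-t/2}.
$$
Assume that this event holds.

\smallskip
{\em Step 4: optimizing over the region.}
Let $s=1-\norm v_2^2$, and let $\bar q(y_0,y)$ be the quadratic form with $\bar q(1,y)=q(y)$. Over random vectors $(y_0,y)\in\R\times W$, maximize $\E\bar q(y_0,y)$ subject to
$$
\E y_0^2=1,\qquad\E\big(\norm y_2^2-sy_0^2\big)\le0,\qquad\E M(y-y_0z)^2\preceq\beta^2I .
$$
This is a semidefinite program in the second moment matrix. The constant vector $(1,y^*)$ is feasible, so the value is at least $q(y^*)$.

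Realize the optimal matrix by $(y_0,y)=A\xi$, where $\xi$ is a vector of independent signs. Multiplying $A$ on the right by an orthogonal matrix, we can make $\norm y_2^2-sy_0^2$ a diagonal form in $\xi$. It is then a nonpositive constant. So $u=y/y_0$ satisfies $v+u\in B_2^p$. (If $y_0=0$ then $y=0$, and we set $u=0$.)

Under the probability measure $y_0^2\,d\P$, the mean of $q(u)$ is at least $q(y^*)$. By \eqref{eq:NCK},
$$
\E y_0^2\norm{M(u-z)}^2=\E\norm{M(y-y_0z)}^2\le C\beta^2\log t .
$$
Together with \eqref{eq:hM}, this shows that $f^*-f(v+u)\ge0$ has weighted mean $O(\log t/t)$. By Markov's inequality it is $O(\log t/t)$ on an event of weighted probability at least $1/2$. Since $\E y_0^4\le3$, that event has unweighted probability at least $1/12$. Repeat Steps 3 and 4 $O(e^{t/2})$ times for each $v$, and return the best point.\qed

\begin{remark}[Optimality]
For $d=3$, accuracy $\alpha=c/p$ detects a planted spike $K\sqrt p\,x^{\otimes3}$ in a standard Gaussian tensor, where $K$ is a large constant. That task is conjectured to require time $\exp(p^{1-o(1)})$; see \cite{KWB}. If so, the power of $\alpha$ in Theorem~\ref{thm:opt} cannot be improved.
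\end{remark}

\subsection{Polynomially many records}

We now fit noisy moments greedily, as in \cite{DNT}.

\begin{corollary}\label{cor:time}
Fix $d$, and let $\alpha\in(0,1/2)$ and $n\ge\alpha^{-C_d}p/\e$. An $\e$-differentially private algorithm outputs synthetic data in $B_2^p$ with $(\E\mathcal E_j^2)^{1/2}\le\alpha$ for all $j\le d$, in time $\mathrm{poly}(n,p)+\exp(C_d\alpha^{-1}\log^2(1/\alpha))$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:proj} with $D\asymp\alpha^{-8}$ and work in the range of $P$. Let $\Phi(x)=(x,\ldots,x^{\otimes d})/\sqrt d$. Release the average of $\Phi(Px_i)$ with Laplace noise, and project it onto the unit ball of the space of symmetric tensors. The result $\hat\Phi$ has error $\beta$ with $\E\beta^2\le\alpha^2$.

Having chosen $y_1,\ldots,y_s$, put $T_s=\sum_{i\le s}(\hat\Phi-\Phi(y_i))$. Choose $y_{s+1}$ by applying Theorem~\ref{thm:opt} to $\ip{T_s}{\Phi(\cdot)}$, repeated so that it fails with probability at most $\alpha^4$. The maximum of this polynomial is at least its average over the data. So on success,
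$$
\norm{T_{s+1}}_2^2\le\norm{T_s}_2^2+2(\alpha+\beta)\norm{T_s}_2+4 .
$$
By induction, $\norm{T_s}_2\le(\alpha+\beta)s+2\sqrt s$. Stop at $m=\lceil\alpha^{-2}\rceil$ and rescale $\alpha$.
\end{proof}

\section{Lower bounds}\label{s:lower}

We assume Hypothesis~\ref{hyp}. Constants may depend on it and on $d$, and $N$ is large. Circuits are randomized.

\subsection{A function whose image is mostly hard}

For a function $F$ on $\{0,1\}^N$ and a circuit $\mathcal A$, let $I(\mathcal A)=\sum_u\P\{F(\mathcal A(u))=u\}\le2^N$. This is the expected number of values that $\mathcal A$ inverts. For $\gamma>0$, fix $\theta=\theta(\gamma)\in(0,\gamma)$ so that $[2N]$ has at most $2^{\gamma N}$ subsets of size at most $\theta N$.

\begin{lemma}[Hashing]\label{lem:hash}
There is a finite set $\Gamma\subset(0,1/40]$ with the following property. For each large $N$ there are $\gamma\in\Gamma$ and $F:\{0,1\}^N\to\{0,1\}^{2N}$ such that
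\begin{enumerate}[(i)]
\item each output bit of $F$ depends on $O(1)$ input bits;
\item $F$ takes at least $2^{(1-3\gamma)N}$ values;
\item $I(\mathcal A)\le3\cdot2^{(1-20\gamma)N}$ for every circuit $\mathcal A$ of size $2^{20\gamma N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the one-way function, $\lambda=c_0/2$, and $\gamma_i=20^{-i}\lambda$. Put $a(w)=\lceil\log_2|f^{-1}(f(w))|\rceil$. Let $b_i$ be the least integer such that at least $2^{(1-\gamma_i)N}$ inputs have $a(w)\le b_i$. Since $0\le b_0\le b_1\le\cdots\le N$, some $i\le\lceil1/\lambda\rceil$ satisfies $b_i-b_{i-1}\le\lambda N$. Set $\gamma=\gamma_i$ and $b=b_i$.

Define $F=(f,H)$, padded with zeros. Here $H$ consists of $b$ parities, each of $k$ independent random input positions, and $k$ is a large odd constant. Two inputs at Hamming distance more than $\theta N$ agree on one parity with probability at most
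$$
\tfrac12\big(1+(1-2\theta)^k\big)\le2^{-(1-\gamma)}.
$$
So if $a(w)\le b$, the fiber of $F$ through $w$ has expected size at most $2^{\gamma N}+2^{\gamma b}$. At least $2^{(1-\gamma)N}$ inputs are of this kind. By the Cauchy--Schwarz inequality, some choice of $H$ gives (ii).

Inputs with $a(w)<b_{i-1}$ account for fewer than $2^{(1-20\gamma)N}$ values of $F$. For every other value $(y,z)$, the string $y$ has at least $2^{b-\lambda N-1}$ preimages under $f$. Suppose these other values contribute $I'$ to $I(\mathcal A)$. Running $\mathcal A$ on $(y,z)$ with uniform $z$ then inverts $f$ with probability at least $I'2^{-(1+\lambda)N-1}$. The hypothesis gives $I'\le2^{(1-\lambda)N+1}$, and (iii) follows because $20\gamma\le\lambda$.
\end{proof}

\subsection{No private solvers}

An {\em instance} is a list of at most $N$ constraints on $w\in\{0,1\}^N$, each involving at most $K$ bits. A {\em private solver} is a circuit that receives an instance and strings $w_1,\ldots,w_n$, and is $1$-differentially private in these strings. Whenever all the $w_i$ satisfy all the constraints, it must, with probability at least $1/2$, output a string that violates at most $\theta_0N$ constraints.

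\begin{proposition}\label{prop:solver}
There are constants $K,\theta_0,\gamma_0>0$ such that, for large $N$ and $n\le2^{\gamma_0N}$, no private solver has size at most $2^{\gamma_0N}$.
\end{proposition}

\begin{proof}
Take $\gamma$, $\theta$ and $F$ from Lemma~\ref{lem:hash}. Since $\Gamma$ is finite, we may let $\gamma_0$ and $\theta_0$ be the smallest possible values of $\gamma$ and $\theta$, and $K$ the largest arity that occurs below. Suppose a solver exists.

\smallskip
{\em Step 1: a random instance.}
By greedy selection, there is a set $\CC$ of $\lceil2^{(1-4\gamma)N}\rceil$ inputs whose values under $F$ are at pairwise distance more than $\theta N$.

Let $\ell=\lfloor(1-6\gamma)N\rfloor$. Fix {\em windows} $W_1,\ldots,W_\ell\subset[2N]$ of bounded size such that any two strings at distance more than $\theta N/2$ agree on at most $\theta N$ windows. Windows made of $B$ random positions work for a large constant $B$, since they fail with probability at most $2^{2N}2^\ell(1-\theta/4)^{B\theta N}$.

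Let $L=(L_1,\ldots,L_\ell)$ be independent uniformly random tables $L_j:\{0,1\}^{W_j}\to\{0,1\}$. A string $u$ {\em passes test $j$} if $L_j(u|_{W_j})=1$. The $j$th constraint on $w$ is that $F(w)$ passes test $j$. Call $u$ {\em good} if it fails at most $\theta N$ tests. This has the same probability $\pi\le2^{\gamma N-\ell}$ for every $u$.

\smallskip
{\em Step 2: the dataset.}
Let $\Sol(L)$ be the sorted list of members of $\CC$ that satisfy all constraints. Its expected size $\nu=|\CC|2^{-\ell}$ lies in $[2^{2\gamma N},2^{2\gamma N+2}]$. By the choice of windows, $\E|\Sol(L)|^2\le\nu+2^{\theta N}\nu^2$. The Paley--Zygmund inequality gives
$$
\P\{|\Sol(L)|\ge n\}\ge2^{-\gamma N}/8 .
$$
When $|\Sol(L)|\ge n$ and $u$ is good, let $\phi(L,u)$ be the probability that the solver, run on the first $n$ members of $\Sol(L)$, outputs a preimage of $u$. Otherwise put $\phi(L,u)=0$. Then
\begin{equation}\label{eq:phi}
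\sum_u\E\phi(L,u)\ge2^{-\gamma N}/16 .
\end{equation}

{\em Step 3: an inverter.}
Hardwire into a circuit $\mathcal A$ a choice of tables $L^0$, together with the sorted list $\CC^0$ of those $w\in\CC$ for which $F(w)$ is good under $L^0$. On input $u$, the circuit does the following.
\begin{enumerate}
\item It chooses a uniformly random subset $U\subset[\ell]$ of size at most $\theta N$. It forms $L$ from $L^0$ by overwriting the entries indexed by $u|_{W_j}$, so that $u$ fails exactly the tests in $U$.
\item It lists the members of $\CC^0$ that satisfy all constraints of $L$. It inserts the zero string at a uniformly random position in $[n]$, and runs the solver on the first $n$ entries, if there are that many.
\end{enumerate}
Suppose $w\in\Sol(L)$ and $F(w)$ is at distance more than $\theta N/2$ from $u$. Then $F(w)$ meets at most $\theta N$ overwritten entries, so $w\in\CC^0$. At most one member of $\CC$ has its value closer to $u$. The circuit's list therefore misses at most one member of $\Sol(L)$.

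If $|\Sol(L)|\ge n$, it follows that with probability at least $1/n$ the circuit's dataset differs from the one in Step 2 in at most one record. By privacy, given $L$, the circuit inverts $u$ with probability at least $\phi(L,u)/(en)$.

\smallskip
{\em Step 4: conclusion.}
If $L^0$ is uniform, then $L$ is uniform conditioned on $u$ being good. Since $\phi$ vanishes off that event, \eqref{eq:phi} gives
$$
\E_{L^0}I(\mathcal A)\ge\frac{2^{-\gamma N}}{16en\pi}\ge2^{(1-10\gamma)N}.
$$
Also $\E|\CC^0|=|\CC|\pi\le2^{3\gamma N+2}$. So the tables with $|\CC^0|>2^{15\gamma N}$ contribute at most $2^{(1-12\gamma)N+2}$ to this expectation. Hence some $L^0$ has $|\CC^0|\le2^{15\gamma N}$ and $I(\mathcal A)\ge2^{(1-11\gamma)N}$. The resulting circuit has size at most $2^{20\gamma N}$, contradicting Lemma~\ref{lem:hash}(iii).
\end{proof}

\subsection{From constraints to moments}

We encode an instance with $\ell$ constraints as a graph of bounded degree, combining the standard reductions of \cite{FGLSS,PY}. For each constraint $j$, create a clique $V_j$ whose vertices are its satisfying local assignments. For each variable, place a graph of bounded degree and edge expansion at least $1$ on the constraints that involve it. Along each edge $jj'$ of this expander, join the vertices of $V_j$ and $V_{j'}$ that disagree on the variable.

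The graph has at most $2^KN$ vertices. Let $z(w)$ be the indicator vector of the vertices consistent with $w$. If $w$ satisfies all constraints, $z(w)$ is an independent set of size $\ell$.

Conversely, an independent set of size $\ell-s$ gives local assignments to all but $s$ constraints. Set each variable by majority vote. Every expander edge that leaves a minority ends at an unassigned constraint, so the minorities have total size $O(s)$. Only $O(s)$ constraints are then violated. Thus, for some constant $\theta_1>0$, a private solver only needs to find an independent set of size $\ell-\theta_1N$. We may assume $\ell>\theta_1N$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lceil C_3\log T\rceil$, with $C_3$ so large that the solvers below, which have size $T^{O(1)}$, contradict Proposition~\ref{prop:solver}. Let $N_0$ be the least power of $4$ that is at least $2^KN$. In both parts we encode each $w_i$ as one record, run the algorithm, and post-process the output. So the solvers are private.

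\smallskip
(a) Repeat each coordinate of $z(w_i)$ in a block of $\lfloor p/2N_0\rfloor$ positions, and fill the remaining positions, at least $p/2$ of them, with ones. Choose a random position $i_v$ in the block of each vertex $v$, and distinct random positions $o_1,\ldots,o_{d-1}$ among the ones. Put
$$
\Psi(y)=y(o_1)\cdots y(o_{d-2})\Big(y(o_{d-1})\sum_vy(i_v)-\sum_{\text{edges }uv}y(i_u)y(i_v)\Big).
$$
On records that encode solutions, $\Psi=\ell$.

This polynomial has $O(N)$ monomials. Each is uniformly distributed in its own class of $d$-dimensional marginals. The classes are disjoint, and each contains a fraction $\Omega(N^{-2})$ of all marginals. Let $\mathcal M$ be the expected mean squared error. By the Cauchy--Schwarz inequality, the expected absolute error in the average of $\Psi$ is $O(N^{3/2}\sqrt{\mathcal M})$.

Suppose that $\mathcal M\le c/N$ on all inputs. Then with probability at least $1/2$, some synthetic record has $\Psi(y)\ge\ell-\theta_1N>0$. For this record all $y(o_j)=1$. Take the vertices with $y(i_v)=1$ and delete one endpoint of each edge among them. This leaves an independent set of size at least $\ell-\theta_1N$, a contradiction.

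\smallskip
(b) Use the records $\frac12(1,z(w_i)/\sqrt{N_0})\in B_2^p$, padded with zeros. For $y\in\R^p$, write $\zeta_0=2y(0)$ and $\zeta_v=2\sqrt{N_0}\,y(v)$. Put
$$
\Psi(y)=\sum_{\text{edges }uv}\zeta_u^2\zeta_v^2+\sum_{j=1}^\ell\zeta_0^2\Big(\zeta_0-\sum_{v\in V_j}\zeta_v\Big)^2 .
$$
This quartic form vanishes on records that encode solutions. It has $O(N)$ coefficients, each of size $O(N^2)$, so its tensor has norm $O(N^{5/2})$.

If $\mathcal E_4\le2cN^{-3/2}$, the synthetic average of $\Psi$ is $O(cN)$ and that of $\zeta_0^4$ is at least $1/2$. So some synthetic record has $\zeta_0\ne0$ and $\Psi(y)\le O(cN)\zeta_0^4$. For this record, the vertices with $\zeta_v/\zeta_0\ge2^{-K-1}$ meet all but $O(cN)$ of the cliques and span $O(cN)$ edges. They contain an independent set of size $\ell-O(cN)$.

If $(\E\mathcal E_4^2)^{1/2}\le cN^{-3/2}$ on all inputs, this happens with probability at least $1/2$. For small $c$, that is again a contradiction.
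\end{proof}

\end{document}
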